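\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Spt}{\operatorname{Spt}}

\title{Generic non-uniqueness of optimal plans for multi-marginal mass transport problems on curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the solution of a multi-marginal Monge-Kantorovich problem can be expected to be unique when it need not be induced by a map. Let $X_1,X_2,X_3$ be compact intervals or circles and let $c$ be a smooth cost on their product. If its mixed second derivatives satisfy
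\[
c_{12}\,c_{13}\,c_{23}<0
\]
everywhere, absolutely continuous marginals are known to have a unique optimal plan, and this plan is induced by a map. We prove that this is the only case in which uniqueness survives perturbation of the cost. Every other cost lies in the $C^\infty$ closure of an open set of costs, for each of which some bounded densities have two optimal plans with disjoint supports. Thus uniqueness fails on an open and dense set of costs as soon as one of the spaces is a circle. The same phenomenon occurs for the quadratic cost of Gangbo and \'Swi\c ech. For every $N\geq3$, an open and dense set of $N$-tuples of closed, positively curved convex plane curves carry bounded densities with more than one optimal plan and more than one Wasserstein barycenter. For $N=2$ this never happens, by a theorem of Gangbo and McCann.
\end{abstract}

\section{Introduction}
The aim of this work is to find out how far uniqueness in multi-marginal optimal transport extends beyond the situations in which the solution is a map. Let $X_1,\ldots,X_N$ be compact manifolds with Borel probability measures $\mu_1,\ldots,\mu_N$, and let $\Pi(\mu_1,\ldots,\mu_N)$ be the set of probability measures on $\mathbf X=\prod_kX_k$ having these marginals. Given a continuous cost $c:\mathbf X\to\R$, we consider
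\begin{equation}\tag{MKP}\label{MKP}
\inf\Big\{\int_{\mathbf X}c\,d\lambda\ :\ \lambda\in\Pi(\mu_1,\ldots,\mu_N)\Big\}.
\end{equation}
Its solutions are the \emph{optimal plans}. Borrowing the term from \cite{MoR}, we call $c$ \emph{uniquely minimizing} if there is only one optimal plan whenever all the marginals are absolutely continuous.

For $N=2$, uniqueness holds well beyond the twist condition. Gangbo and McCann \cite{GM} proved it for the quadratic cost on boundaries of strictly convex bodies, although the optimal plan may then split mass. The sub-twist condition \cite{AKM,CMN} extends their result to other costs on spheres. McCann and Rifford \cite{McR} attached a multivalued dynamics to the cost and constructed smooth uniquely minimizing costs on arbitrary closed manifolds. They showed that in equal dimensions a generic cost has no cyclic chains, and left open whether a generic cost is uniquely minimizing. Moameni and Rifford \cite{MoR} proved that uniquely minimizing costs are dense among continuous ones.

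For $N\geq3$, most uniqueness theorems proceed by showing that every optimal plan is induced by a map \cite{Ca,GS,KP,Pa}. On three intervals this is the case when $c$ is \emph{compatible}, that is, when
\begin{equation}\label{compatible}
c_{12}\,c_{13}\,c_{23}<0\quad\text{on }\mathbf X,\qquad\text{where } c_{ij}=\partial_{x_i}\partial_{x_j}c .
\end{equation}
Plans carried by several graphs were studied in \cite{MP}. Ahmadpoor and Moameni \cite{AM} obtained uniqueness of such plans by reducing the number of marginals. One of their applications is a three-marginal relative of the Gangbo-McCann theorem, with two marginals on parallel hyperplanes and the third on nested strictly convex hypersurfaces. In the opposite direction, absolutely continuous marginals can have several optimal plans for convex functions of the sum, for the determinant and for other symmetric costs \cite{CN,Pa}. These examples use the special form of the cost, and they do not tell which behaviour is typical.

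We show here that on one-dimensional spaces it is non-uniqueness that is typical. Our results are the following.
\begin{enumerate}
\item On a product of three intervals or circles, every smooth cost which is not compatible can be approximated in $C^\infty$ by costs for which uniqueness fails, and continues to fail under small perturbations (Theorem \ref{thm-costs}). So the interior of the set of uniquely minimizing costs is exactly the set \eqref{compatible}. If one factor is a circle, the uniquely minimizing costs are nowhere dense, and the three-marginal form of the question of McCann and Rifford has a negative answer.
\item For every $N\geq3$ and an open dense set of $N$-tuples of closed, positively curved convex plane curves, the cost $\sum_{i<j}|x_i-x_j|^2$ is not uniquely minimizing, and some bounded densities on the curves have more than one Wasserstein barycenter (Theorem \ref{thm-curves}). In every higher dimension there are examples on hypersurfaces arbitrarily close to the unit sphere (Corollary \ref{cor-spheres}). Hence the Gangbo-McCann theorem does not extend to any $N\geq3$, and the hyperplanes in \cite{AM} cannot be replaced by strictly convex hypersurfaces.
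\end{enumerate}

Both results come from one local statement, Theorem \ref{thm-main}, whose proof has two parts. Near a point where $c_{12}c_{13}c_{23}>0$ we build configurations of size $\rho$ which are cycles of the transport problem up to an error $\rho^K$, with $K$ as large as we wish. A $C^\infty$-small perturbation turns them into exact cycles. Exact cycles can be destroyed by a further perturbation. We show, however, that mass can be passed repeatedly through a fixed number of broken cycles, in an order that cancels their defects at every scale. In the limit this gives two optimal plans with the same bounded densities.

The dynamical point of view is that of \cite{McR}. The idea of making an exceptional orbit persist by choosing among several maps comes from the theory of blenders \cite{BD}, in particular from its versions for jets \cite{Be} and with control at all scales \cite{BBD}. Our successive corrections are in the spirit of the Solovay-Kitaev algorithm \cite{DN} and use the sign patterns of Prouhet. Identities between positive words in nilpotent groups go back to Mal'cev \cite{Ma}. We prove all that we need of these ideas.

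Section \ref{sec-prelim} introduces circuits and the contact maps they generate. Section \ref{sec-renorm} derives stable non-uniqueness from a family of exact circuits. Section \ref{sec-gluing} constructs such a family and proves the main theorem. The applications are in Section \ref{sec-appl}, and three elementary lemmas are proved in Section \ref{sec-app}.

\section{Preliminaries and circuits in three-marginal problems}\label{sec-prelim}
Until Section \ref{sec-quad} we take $N=3$, and each $X_i$ is a compact interval or a circle. We work in charts, and subscripts on $c$ denote partial derivatives. The sign of $c_{12}c_{13}c_{23}$ does not depend on the charts. A function of the form $\sum_i\varphi_i(x_i)$ is called \emph{split}. Adding a split function to $c$, or multiplying $c$ by a positive constant, does not change the optimal plans. A plan $\lambda$ is optimal if some continuous split function is at most $c$ on $\prod_i\Spt(\mu_i)$ and equals $c$ on $\Spt(\lambda)$. Conversely, every optimal plan admits such a function \cite{Ke,Pa}.

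\begin{definition}
Let $O\subseteq\mathbf X$ be open. A smooth cost is \emph{stably non-unique in $O$} if, for every cost in some $C^{15}$ neighbourhood of it, there are marginals with bounded densities for which \eqref{MKP} has two solutions whose supports are disjoint and contained in $O$. We omit $O$ when $O=\mathbf X$.
\end{definition}

\subsection{Contact maps}
By a \emph{contact map} we mean a local diffeomorphism $(x,p,u)\mapsto(X,P,U)$ of $\R^3$ which commutes with translations in $u$ and satisfies $dU-P\,dX=du-p\,dx$. A function $h(x,P)$ with small mixed derivative \emph{generates} the contact map $F$ given by
\begin{equation}\label{gen}
X=x+h_P,\qquad p=P+h_x,\qquad U=u+Ph_P-h .
\end{equation}
For example, $\tau P$ generates the translation of $x$ by $\tau$. If $\mathcal R(x,p,u)=(\kappa x,\epsilon p,\kappa\epsilon u)$, then
\begin{equation}\label{scaling}
\mathcal R^{-1}F\mathcal R\quad\text{is generated by}\quad(\kappa\epsilon)^{-1}h(\kappa x,\epsilon P).
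\end{equation}
We write $[\psi](x)=(x,\psi'(x),\psi(x))$ for the $1$-jet of a function $\psi$.

\subsection{Circuits and their realizations}
A \emph{circuit} is a finite connected bipartite graph, without multiple edges, whose edges are coloured $1,2,3$ so that each vertex has exactly one edge of each colour. We call the vertices \emph{nodes} and the edges \emph{lines}. The bipartition gives each node $e$ a sign $\sigma_e=\pm1$, and we identify a node with its triple of lines. Every line lies on a two-coloured cycle, so a circuit stays connected when one line is removed. A \emph{bouquet} consists of $J$ circuits in which one line of colour $1$ from each has been identified to a single line, denoted by $*$.

Suppose that to each line $v$ of a bouquet, of colour $i$, we attach a smooth germ of curve $x_v(t)$ in the interior of $X_i$, with $\dot x_v(0)\neq0$, and a smooth function $\varphi_v$ near $x_v(0)$. We require the points $x_v(0)$ of the same colour to be distinct. To a triple of lines $(v_1,v_2,v_3)$ of colours $1,2,3$ we associate
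\[
W(t_1,t_2,t_3)=c\big(x_{v_1}(t_1),x_{v_2}(t_2),x_{v_3}(t_3)\big)-\sum_{i=1}^3\varphi_{v_i}\big(x_{v_i}(t_i)\big),
\]
and we write $W_e$ if the triple is a node $e$. In the $j$th circuit, let $e_+$ and $e_-$ be the positive and the negative end of $*$. Give the line $*$ the variable $x$ at $e_+$ and the variable $X$ at $e_-$, give every other line $v$ a variable $y_v$, and sum over the nodes of this circuit:
\[
S_j(x,X,y)=\sum_e\sigma_eW_e .
\]
The functions $\varphi_v$ with $v\neq*$ cancel in this sum.

\begin{definition}
These data \emph{realize} the bouquet for the cost $c$ if
\begin{enumerate}
\item[(R1)] $W(0)>0$ for every triple which is not a node;
\item[(R2)] every $W_e$ vanishes with its gradient on the diagonal $t_1=t_2=t_3$, and $D^2W_e(0)$ is positive semi-definite of rank two;
\item[(R3)] for every $j$, the Hessian of $S_j$ with respect to $(X,y)$ is invertible at $0$.
\end{enumerate}
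\end{definition}

By (R3), for small $(x,P)$ the function $(X,y)\mapsto S_j+P(X-x)$ has a unique critical point near $0$. Let $h_j(x,P)$ be the critical value. By (R2), $h_j$ and $\partial_Ph_j$ vanish when $P=0$. The contact map generated by $h_j$ is described by
\begin{equation}\label{transfer}
\partial_yS_j=0,\qquad p=\partial_xS_j,\qquad P=-\partial_XS_j,\qquad U=u-S_j .
\end{equation}
Keeping $x_v$ and $\varphi_v$ fixed, we can form $W$, $S_j$ and $h_j$ for every cost close to $c$. The function $h_j\in C^{14}$ depends continuously on the cost in $C^{15}$.

\begin{definition}
An \emph{adjusting family} is a family of smooth costs $c^{\alpha,\beta}$, indexed by all sufficiently small $J$-tuples $\alpha,\beta$ of polynomials of degree at most $7$ and continuous in the $C^\infty$ topology, such that $c^{0,0}=c$ and the generating functions of $c^{\alpha,\beta}$ satisfy
\[
h_j(x,0)=\alpha_j(x),\qquad\partial_Ph_j(x,0)=\beta_j(x)
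\]
on a fixed interval around $0$.
\end{definition}

\section{A renormalization argument}\label{sec-renorm}
From now on $J=832$. The purpose of this section is to prove the following criterion.

\begin{theorem}\label{thm-criterion}
Suppose that a bouquet of $J$ circuits is realized for $c$ and has an adjusting family. Let $O$ be an open set containing the positions of its nodes at $t=0$. Then there are arbitrarily small $(\alpha,\beta)$ for which $c^{\alpha,\beta}$ is stably non-unique in $O$.
\end{theorem}

We first describe an open class of $J$-tuples of contact maps which reproduces itself at a smaller scale. Let $b$ be a large integer, and put
\[
\ell=b^{-40},\qquad A=\ell^{10}.
\]
Until the proof of Theorem \ref{thm-criterion}, all implied constants are absolute. The points of $\ell\Z$ are called \emph{sites}. For $1\leq j\leq J$, the $j$th \emph{itinerary} consists of the following sites, in this order:
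\begin{enumerate}
\item[(1)] $0,\ b^{-2},\ 2b^{-2},\ldots,\ jb^{-2}$;
\item[(2)] the \emph{short run}, made of all sites from $jb^{-2}+b^{-3}$ to $jb^{-2}+2b^{-3}$;
\item[(3)] only when $j=1$, the \emph{long run}, made of all sites from $b^{-1}$ to $1-4b^{-1}$;
\item[(4)] $jb^{-2}+\ell,\ (j-1)b^{-2}+\ell,\ldots,\ \ell$, and finally $0$.
\end{enumerate}
Altogether, only eight different increments occur between consecutive sites. Give the monomial $g=x^mP^n$ the weight $|g|=m+4n$, and let $\mathcal G$ be the set of the twelve monomials of weight at most $7$. We list $J$ pairs $(\tau_j,g_j)$:
\begin{itemize}
\item $8$ \emph{jumps} $(\tau,0)$, one for each increment $\tau$, beginning with $(\tau_1,g_1)=(\ell,0)$;
\item $24$ \emph{controls} $(\ell,\pm g)$, with $g\in\mathcal G$;
\item $800$ \emph{shifts} $(\ell\pm\ell b^{-i},0)$, with $1\leq i\leq400$. We call $\pm\ell b^{-i}$ the \emph{excess} of the shift.
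\end{itemize}

\begin{definition}
A \emph{$b$-system} is a family of contact maps $F_1,\ldots,F_J$ generated by functions $\tau_jP+\eta_j$ with
\[
\|\eta_j-Ag_j\|_{C^{14}([-2,2]^2)}<Ab^{-4}.
\]
\end{definition}

Put $\tilde b=\lceil b^{23/20}\rceil$, and mark with a tilde the quantities attached to $\tilde b$. For large $b$ we have $\tilde b\leq b^2$ and $\frac12A\ell^{3/2}\leq\tilde A\leq A\ell^{3/2}$. Let $\mathcal R(x,p,u)=(\ell x,\ell^4p,\ell^5u)$.

\begin{lemma}\label{lem-renorm}
Let $b$ be large. For every $b$-system there are compositions $H_1,\ldots,H_J$ of its maps such that the maps $\mathcal R^{-1}H_j\mathcal R$ form a $\tilde b$-system. The composition $H_j$ has one factor for each step of the $j$th itinerary. On the short run this factor is $F_1$, a control or a shift, and elsewhere it is the corresponding jump. The excesses of the shifts have the sign of $\tilde\tau_j$, and their sum has modulus at most $\ell|\tilde\tau_j|$.
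\end{lemma}

\begin{proof}
Fix $j$ and begin by using the corresponding jump at every step. Only the $b^{37}$ steps of the short run will be modified.

\emph{Step 1: the translation.} Expand $|\tilde\tau_j|<1$ in base $b$. Using shifts on at most $400b$ initial steps of the short run, we obtain a total excess $\tau$ as in the statement with $|\ell\tilde\tau_j-\tau|\leq\ell A$. The later modifications only exchange $F_1$ and controls. They do not change the sum $t_s$ of the numbers $\tau_i$ belonging to the factors which precede step $s$.

Let $\eta^{(s)}$ be the function $\eta_i$ of the factor used at step $s$. Define
\[
T=(\ell\tilde\tau_j-\tau)P+\tilde A\,\ell^5\,\tilde g_j(x/\ell,P/\ell^4),
\]
whose coefficients are $O(A\ell^{-1/2})$. Let $E=(E_g)_{g\in\mathcal G}$ be the vector of Taylor coefficients at the origin of
\[
A^{-1}\Big(\sum_s\eta^{(s)}(x+t_s,P)-T\Big),
\]
and let $\mathbf 1_g$ denote the coordinate vectors. We shall arrange that
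\begin{equation}\label{goal}
E_g=O(\ell^{\,7-|g|}),\qquad g\in\mathcal G .
\end{equation}

\emph{Step 2: switches.} Let $g\in\mathcal G$ have $k=7-|g|\geq1$, and let $1\leq i\leq40k$. Put $d=b^{-\max(4,\lceil i/k\rceil)}$. This is a multiple of $\ell$, and
\begin{equation}\label{size}
b^{-i-28}\leq d^k\leq b^{-i}.
\end{equation}
Define signs $\epsilon_m$ by $\prod_{n=0}^{k-1}(Z^{2^n}-1)=\sum_{m=0}^{2^k-1}\epsilon_mZ^m$. A \emph{switch} of type $(g,i,\pm)$ occupies $2^k$ steps of the short run, starting at sites in arithmetic progression with difference $d$. Initially its $m$th step uses the control $(\ell,\pm x^kg)$ if $\epsilon_m=-1$, and $F_1$ if $\epsilon_m=1$. To \emph{flip} the switch is to make the opposite choice at each of these steps.

A flip adds to $E$ the Taylor coefficients of $\sum_m\epsilon_mf(x+t+md,P)$, where $t=O(b^{-2})$ and $f$ is a single function with $f=\pm x^kg+O(b^{-4})$ in $C^{14}$. This iterated difference is $2^{k(k-1)/2}d^k$ times an average of the functions $\partial_x^kf(x+t',P)$ with $t'=O(b^{-2})$. Hence a flip changes $E$ by
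\begin{equation}\label{flip}
\pm C_g\,d^k\big(\mathbf 1_g+O(b^{-1})\big),
\end{equation}
where $C_g>0$ is a constant. We install $b^{30}$ switches of each type, disjoint from one another and from the shifts. They can be placed one after another, since each has length $O(b^{-4})$ and together they occupy $O(b^{30})$ steps.

\emph{Step 3: coarse correction.} At this stage
\[
|E|=O(\ell^{-1}b^{-4}+b^{30}+\ell^{-1/2})=O(b^{36}).
\]
Replacing $F_1$ by the control $(\ell,\pm g)$ at an unoccupied step of the short run changes $E$ by $\pm\mathbf 1_g+O(b^{-1})$. If for every $g$ we make $\lfloor|E_g|\rfloor$ replacements with the appropriate sign, the new vector has maximum norm at most $1+O(|E|/b)$. After $37$ repetitions $|E|=O(1)$. This uses $O(b^{36})$ steps, which are available.

\emph{Step 4: fine correction.} We perform rounds $i=1,\ldots,280$, so that after round $i$
\begin{equation}\label{round}
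E_g=O\big(b^{-\min(i,\,40(7-|g|))}\big),\qquad g\in\mathcal G.
\end{equation}
Step 3 gives this for $i=0$. In round $i$ we treat the monomials with $i\leq40(7-|g|)$. For these, $E_g=O(b^{1-i})$ at the start of the round. We flip $\lfloor|E_g|/(C_gd^k)\rfloor$ switches of type $(g,i,\pm)$, the sign being opposite to that of $E_g$. By \eqref{size} this number is $O(b^{29})$, so there are enough switches. The main terms in \eqref{flip} cancel these $E_g$ up to $O(b^{-i})$, and the error terms add $O(b^{-i})$ to every coordinate. This proves \eqref{round}, and the last round gives \eqref{goal}.

\emph{Step 5: rescaling.} The composition $H_j$ has at most $\ell^{-1}$ factors. By Lemma \ref{lem-comp} it is generated by $\tau P+T+f$, where $\|f\|_{C^{14}}=O(A/\ell)$ and the coefficient of $g\in\mathcal G$ in the Taylor expansion of $f$ is
\[
AE_g+O(A^2\ell^{-2})=O(A\ell^{\,7-|g|}).
\]
Expand $f$ to degree $7$ and substitute $(\ell x,\ell^4P)$. In $C^{14}([-2,2]^2)$, the monomials of $\mathcal G$ contribute $O(A\ell^7)$. The other monomials and the remainder contribute $O(\ell^8\|f\|_{C^{14}})=O(A\ell^7)$. By \eqref{scaling}, $\mathcal R^{-1}H_j\mathcal R$ is therefore generated by
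\[
\tilde\tau_jP+\tilde A\tilde g_j+O(A\ell^2).
\]
Since $A\ell^2=Ab^{-80}$ and $\tilde A\tilde b^{-4}\geq\frac12Ab^{-68}$, the lemma follows.
\end{proof}

Iterating the lemma produces a bounded invariant density on the graph of a $1$-jet.

\begin{proposition}\label{prop-measure}
Let $b$ be large and let $F_1,\ldots,F_J$ be a $b$-system. There are a function $\psi$ with $\|\psi\|_{C^{1,1}(\R)}\leq1$ and non-negative measures $m_1,\ldots,m_J$ on $[-1,1]$, with bounded densities and not all zero, such that
\begin{equation}\label{invariant}
F_j([\psi](x))=[\psi](T_jx)\quad\text{for }x\in\Spt(m_j),\qquad\sum_jT_j\#m_j=\sum_jm_j .
\end{equation}
Here $T_jx$ denotes the first coordinate of $F_j([\psi](x))$.
\end{proposition}

\begin{proof}
An \emph{orbit} is a sequence $z_0,\ldots,z_n$ in which each point is the image of the previous one under a specified map of the system. Let $n_1$ be the number of steps which use $F_1$. For $0<\delta\leq1/b$, call the orbit \emph{$\delta$-regular} if
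\begin{enumerate}
\item[(a)] the first coordinates $x_i$ lie in $I=[-1/b,1-3/b]$ and are at mutual distance at least $\delta$;
\item[(b)] $z_i=[\psi](x_i)$ for all $i$, for some $\psi$ with $\|\psi\|_{C^2(\R)}\leq A^{1/2}=\ell^5$.
\end{enumerate}
Every $b$-system has an $(\ell/2)$-regular orbit with $n_1\delta\geq1/4$. Indeed, iterate $F_1$ from $(1/b,0,0)$ along the long run. By Lemma \ref{lem-comp} the points stay within $O(A/\ell)=O(\ell^9)$ of the points $(t,0,0)$, where $t$ is the current site. Cutting off affine functions at scale $\ell$ gives $\psi$ with norm $O(\ell^7)$.

Next, let $(\tilde z_i)$ be a $\tilde\delta$-regular orbit, with function $\tilde\psi$, of the system given by Lemma \ref{lem-renorm}. Apply $\mathcal R$ and write out each $H_j$ as a composition. We claim that the resulting orbit of the $b$-system is $\delta$-regular, with
\begin{equation}\label{count}
\delta=(1-1/b)\,\ell\tilde\delta,\qquad n_1\geq(1-5/b)\,\ell^{-1}\tilde n_1 .
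\end{equation}
The bound on $n_1$ comes from the long run. Each point of the new orbit is labelled by a site $t$ of the itinerary being followed. All points with label $t$ have the form $G_t(\mathcal R\tilde z_i)$, with distinct indices $i$ and one and the same map $G_t$. For $t=0$ this map is the identity. For the other sites in (1) it is an initial composition shared by all itineraries through $t$. For sites in (2) and (3) it is an initial composition of the only itinerary through $t$. For sites in (4) it is the inverse of a shared final composition. By Lemma \ref{lem-comp}, $G_t$ is within $O(\ell^9)$ of a translation in $C^1$, on a fixed neighbourhood of the origin.

The partial sums of the excesses in $H_j$ lie between $0$ and $\ell\tilde\tau_j$. The corresponding step of $(\tilde z_i)$ has both ends in the interval $\tilde I$ and has increment $\tilde\tau_j+O(\tilde A)$. Hence the points with label $t$ have first coordinates within $O(\ell^9)$ of $t+\ell\tilde I$. These intervals are separated by gaps of length at least $2\ell/\tilde b$. So all first coordinates lie in $I$, and those with different labels are at least $\ell/\tilde b\geq\delta$ apart.

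The points $\mathcal R\tilde z_i$ lie on the graph of the $1$-jet of $\ell^5\tilde\psi(x/\ell)$, a function of $C^2$ norm at most $\ell^8$. Being a contact map, $G_t$ sends this graph to the graph of the $1$-jet of a function $\psi_t$ with $\|\psi_t\|_{C^2}=O(\ell^8)$ near $t$. The induced map on first coordinates has derivative $1+O(\ell^9)$, which completes the proof of (a). Finally, glue the functions $\psi_t$ with disjointly supported cut-offs at scale $\ell/\tilde b$. The result has norm $O(\tilde b^2\ell^6)\leq\ell^5$, which is (b). The claim is proved.

Now apply Lemma \ref{lem-renorm} an arbitrary number of times, take the regular orbit found above in the last system, and write it out in the original one. The parameters $b,\tilde b,\ldots$ grow faster than geometrically. By \eqref{count} we obtain $\delta$-regular orbits with $\delta\to0$ and $n\delta\geq1/8$. For each of them, put mass $1/n$ at those $x_i$, $i<n$, from which the next step uses $F_j$. Along a subsequence these measures converge weakly to measures $m_j$ of total mass $1$, and the functions in (b) converge in $C^1_{\rm loc}$ to some $\psi$. An interval of length $r$ contains at most $r/\delta+1$ points, so $\sum_jm_j$ has density at most $8$. The first relation in \eqref{invariant} passes to the limit. The second holds for the discrete measures up to two atoms of mass $1/n$, and it passes to the limit because the maps $T_j$ converge uniformly.
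\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm-criterion}.}
Fix $\delta>0$ so small that the following hold for parameters in $[-3\delta,3\delta]$. The arcs $x_v$ of each colour are embedded and disjoint, the positions of the nodes lie in $O$, the functions in (R1) are positive, and each $W_e$ is uniformly convex in $(t_1,t_3)$. We also require $h_j(x,P)$ to be defined for $|x|\leq3\delta$ and small $P$.

Let $b$ be large, put $\kappa=1/b$ and $\epsilon=A^2$, and define $\alpha_j,\beta_j$ by
\[
(\kappa\epsilon)^{-1}\big(\alpha_j(\kappa x)+\epsilon P\beta_j(\kappa x)\big)=\tau_jP+Ag_j(x,P).
\]
This is possible because $g_j$ has degree at most one in $P$, and $(\alpha,\beta)\to0$ as $b\to\infty$. The generating functions of $c^{\alpha,\beta}$ equal $\alpha_j+P\beta_j$ plus $P^2$ times a function bounded in $C^{14}$. After the rescaling \eqref{scaling} the last term is $O(A^2b)$, so we obtain a $b$-system. The same holds for every cost $c'$ in a $C^{15}$ neighbourhood of $c^{\alpha,\beta}$. Fix such a $c'$, and let $W,S_j,F_j$ refer to it. Proposition \ref{prop-measure}, read in the original variables, gives $\psi$ and $m_j$ satisfying \eqref{invariant}, with $\|\psi\|_{C^{1,1}}=O(A^2b)$ and $\Spt(m_j)\subseteq[-1/b,1/b]$. Below, ``small'' means arbitrarily small once $b$ is large and $c'$ is close to $c^{\alpha,\beta}$.

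Fix $j$. For $|x|\leq2\delta$, solve \eqref{transfer} with $(x,p,u)=[\psi](x)$. This gives functions $X,P,U,y_v$ of $x$ such that $X-x$, $y_v-x$, $P$ and $U$ are small in Lipschitz norm. For a line $v\neq*$, the derivative of $W_e$ with respect to $y_v$ at this configuration is the same at the two ends $e$ of $v$. By (R2) it is small in Lipschitz norm. So there is a function $\psi_v$, small in $C^{1,1}$, with
\[
\psi_v'(y_v(x))=\partial_{y_v}W_e .
\]
Let $\omega_e(x)$ be the value of $W_e$ at the configuration minus three terms, one for each line of $e$. The term is $\psi_v(y_v(x))$ for $v\neq*$, it is $\psi(x)$ for $*$ at $e_+$, and it is $U(x)$ for $*$ at $e_-$. By \eqref{transfer} and $dU=P\,dX$, each $\omega_e$ has zero derivative almost everywhere, and so is a small constant. Moreover $\sum_e\sigma_e\omega_e=S_j-\psi+U=0$. By Lemma \ref{lem-graph} we may add small constants to the $\psi_v$ so that all $\omega_e$ vanish.

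Put $\psi_*=\psi$ and, for every triple of lines, $\widehat W=W-\sum_i\psi_{v_i}(t_i)$. If $x\in\Spt(m_j)$, then $(X,P,U)=[\psi](X)$ by \eqref{invariant}. For such $x$, therefore, $\widehat W_e$ vanishes with its gradient at the configuration, for every node $e$ of the $j$th circuit. Since $\widehat W_e$ is convex in $(t_1,t_3)$, it is non-negative whenever $|t_1|,|t_3|\leq\delta$ and $t_2\in y_{v_2}(\Spt(m_j))$. For triples which are not nodes, $\widehat W>0$ on $[-\delta,\delta]^3$.

Let $z_e(x)\in\mathbf X$ be the position of the node $e$ in the configuration, and define
\[
\lambda^\pm=\sum_{j=1}^J\ \sum_{e\text{ in circuit }j,\ \sigma_e=\pm1}z_e\#m_j .
\]
On the arc of a line $v\neq*$ both measures have marginal $y_v\#m_j$. On the arc of $*$ their marginals are $\sum_jm_j$ and $\sum_jT_j\#m_j$, which are equal. These marginals have bounded densities because the maps $y_v$ are bi-Lipschitz. The supports of $\lambda^+$ and $\lambda^-$ are disjoint and lie in $O$. On the arc of $v$, use the potential which takes the value $\varphi_v(x_v(t))+\psi_v(t)$ at $x_v(t)$. By the previous paragraph, the resulting split function is at most $c'$ on the product of the supports of the marginals, with equality on $\Spt(\lambda^\pm)$. After division by their common mass, $\lambda^+$ and $\lambda^-$ are thus two optimal plans.\hfill$\square$

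\section{Gluing circuits near a point of incompatibility}\label{sec-gluing}
We now state the main result. It allows only perturbations given by three functions of one variable, so that it will also apply to the deformation of three curves.

\begin{theorem}\label{thm-main}
Let $c$ be a smooth cost and let $x^0$ be an interior point of $\mathbf X$ at which $c_{12}c_{13}c_{23}>0$. Let $\mathsf C:\mathbf X\times\R^3\to\R$ be smooth, with $\mathsf C(x,0)=c(x)$. Assume that for each $i$ the differentials at $x^0$ of the three functions
\begin{equation}\label{unfold}
x_i,\qquad c_i(x),\qquad\partial_{a_i}\mathsf C(x,0)
\end{equation}
are linearly independent. Then for every neighbourhood $O=O_1\times O_2\times O_3$ of $x^0$ there are functions $a_i\in C_c^\infty(O_i)$, arbitrarily small in $C^\infty$, such that
\[
c^a(x)=\mathsf C\big(x,a_1(x_1),a_2(x_2),a_3(x_3)\big)
\]
is stably non-unique in $O$.
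\end{theorem}

By Theorem \ref{thm-criterion}, we have to realize a bouquet and find an adjusting family among the costs $c^a$. The circuits will be glued from three elementary blocks.

\subsection{A normal form and three blocks}
At a point $q$ near $x^0$ we can write $c_{ij}(q)=l_il_j$ for $i\neq j$, with non-zero real numbers $l_i$ depending smoothly on $q$. Put $\hat x_i=l_i(x_i-q_i)$ and $s=\hat x_1+\hat x_2+\hat x_3$. The cubic forms modulo $s$ have the basis $\hat x_1^3,\hat x_2^3,\hat x_3^3,(\hat x_1-\hat x_2)^3$. Hence, up to a split function,
\begin{equation}\label{normal}
c=\tfrac12s^2+\kappa(q)V(\hat x)+s\,Q(\hat x)+O(|\hat x|^4),\qquad V(\hat x)=\tfrac16(\hat x_1-\hat x_2)^3,
\end{equation}
where $Q$ is a quadratic form depending on $q$.

We may assume that $\kappa(x^0)\neq0$. Otherwise, first add to $a_1$ a small function equal to $\epsilon\hat x_1^2$ near $x^0_1$. Up to split terms and terms of order four, this adds $\epsilon\hat x_1^2L(\hat x)$ to $c$, where the linear form $L$ is independent of $\hat x_1$ and $s$ by \eqref{unfold}. Since $\hat x_1^2\hat x_2$ is not a combination of the $\hat x_i^3$ modulo $s$, the coefficient $\kappa$ becomes non-zero, and the hypotheses of the theorem persist. Multiplying the coordinates by $\kappa(q)$ and the cost by $\kappa(q)^2$, we obtain \eqref{normal} with $\kappa=1$. We call this the \emph{normal form at $q$}. From now on we assume that $x^0=0$ and that $c$ is already in normal form there, with no split part.

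In the plane $\{\xi_1+\xi_2+\xi_3=0\}$, call a level set of $\xi_i$ a line of colour $i$. We define three \emph{blocks} $B_0,B_1,B_2$, to which we attach the integers $k=1,3,7$ respectively. Their positive nodes are
\begin{align*}
B_0:&\quad(-1,1,0),\\
B_1,B_2:&\quad(0,k,-k)\quad\text{and}\quad(m-1,-2m,m+1)\quad\text{for $m$ even, }|m|<k,
\end{align*}
and their negative nodes are the opposite points. The lines of a block are the lines through its nodes. For $B_1$ and $B_2$ they are given by
\begin{equation}\label{lines}
\begin{aligned}
&\xi_1=0,&&\text{or $\xi_1$ odd with }|\xi_1|\leq k,\\
&\xi_2=\pm k,&&\text{or }\xi_2\in4\Z\text{ with }|\xi_2|\leq2k-2,\\
&\xi_3\text{ odd}&&\text{with }|\xi_3|\leq k .
\end{aligned}
\end{equation}
In each block the \emph{inputs} $\xi_1=-k$, $\xi_2=-k$ and the \emph{outputs} $\xi_1=k$, $\xi_2=k$ contain one node each, with signs $+,-,-,+$ in this order. All other lines are called \emph{inner}. Each inner line contains one node of each sign, and the inner lines connect all the nodes. We also set
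\[
\Delta_0=1,\qquad\Delta_1=\frac6{\sqrt{41}},\qquad\Delta_2=\frac{14}{\sqrt{241}} .
\]
Thus $\Delta_n^{-2}=\frac54-k^{-2}$ for $n=1,2$. These three numbers are linearly independent over $\Q$.

If each line $v$ is given a position $x_v$, each node $e$ has a position $x_e\in\R^3$, and we call $c_i(x_e)$ the \emph{momentum} at $e$ of its line of colour $i$. For small $q\in\R^3$ and $\rho\in\R$, the \emph{state} $(q,\rho)$ is the pair of lines of colours $1$ and $2$ which, in the normal form at $q$, have positions $0,0$ and momenta $0,-\rho^2$. In the original coordinates the first of them has position $q_1$ and momentum $c_1(q)$.

\begin{lemma}\label{lem-block}
The lines of $B_n$ can be given positions, smooth in $(q,\rho)$ near $(0,0)$, with the following properties.
\begin{enumerate}
\item[(i)] The inputs form the state $(q,\rho)$, and each inner line has the same momentum at its two nodes.
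\item[(ii)] In the normal form at $q$ the positions are $\rho\xi_v+O(\rho^2)$, where $(\xi_v)$ is the block dilated by $\Delta_n/(2k)$ and translated so that its inputs are at $0$.
\item[(iii)] The outputs form a state $(q',\rho')$, smooth in $(q,\rho)$. We have $\rho'=\rho+O(\rho^2)$, and $q'$ has normal coordinates $\rho\Delta_n(1,1,-2)+O(\rho^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Work in the normal form at $q$ and write the positions as $\rho\xi_v$, with $\xi_v=0$ for the inputs. For each node introduce an unknown $\nu_e$ and the equation $\xi_1+\xi_2+\xi_3=\rho(\nu_e-Q(\xi))$. The momenta at $e$, divided by $\rho^2$, are then $\nu_e+\partial_iV(\xi)+O(\rho)$. Together with these equations, (i) becomes a square system which is smooth at $\rho=0$. We show that it has a regular solution there.

Call $(\xi_v)$ a \emph{placement} if $\xi_1+\xi_2+\xi_3=0$ at each node, the inputs now being free. These constraints are independent, because the block is connected and has lines with only one node. Their signed sum shows that both outputs exceed the corresponding inputs by the same number $t$. Let $\delta$ be the first input minus the second, and let $\mathcal V=\sum_e\sigma_eV(\xi_e)$. This function is invariant under translation along $(1,1,-2)$. For $B_0$,
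\[
\mathcal V=-t\delta^2-\tfrac13t^3 .
\]
For $B_1$ and $B_2$, translate so that the input and the output of colour $1$ are at $\mp t/2$. Let $t_1,\ldots,t_k$ be the increments between the successive lines of colour $1$ which are odd in \eqref{lines}, and let $m_1,\ldots,m_k$ be the midpoints. Let $\omega$ be the position of the remaining line of colour $1$. These numbers and $\delta$ determine the placement, the lines of colour $3$ being the odd lines of colour $1$ shifted by $\delta-\omega$. At the nodes of sign $\pm$, the quantity $\xi_1-\xi_2$ takes the values $3m_i+\delta-\omega\mp t_i/2$ and $\delta+\omega\mp t/2$. Using $\sum t_i=t$, $\sum t_im_i=0$ and $12\sum t_im_i^2=t^3-\sum t_i^3$, we find
\[
\mathcal V=-t\delta^2-t\omega^2+\tfrac13\sum_{i=1}^kt_i^3-\tfrac5{12}t^3 .
\]

At $\rho=0$ our system is the Lagrange multiplier form of the equation
\[
d\mathcal V=d\xi_2^{\rm in}-\pi_1\,d\xi_1^{\rm out}+\pi_2\,d\xi_2^{\rm out}
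\]
on the space of placements, at a point where both inputs vanish. Here $\pi_1,\pi_2$ are the rescaled momenta of the outputs. By the formulas above, the equation says that $\pi_1=0$, that $\pi_2=-1$, and that $\mathcal V+t$ is critical among placements with vanishing inputs. For fixed $t>0$, the point $\omega=0$, $t_i=t/k$ is a non-degenerate critical point. For all three blocks we are then left with the function $t-t^3/(3\Delta_n^2)$, which has a non-degenerate critical point at $t=\Delta_n$. The multipliers are determined linearly, so this is a regular solution. The implicit function theorem gives (i) and (ii).

The outputs have positions $\rho\Delta_n+O(\rho^2)$ and momenta $O(\rho^3)$ and $-\rho^2+O(\rho^3)$. Let $q_1',q_2'$ be their positions. Since $c_{13}\neq0$, we can choose $q_3'$ so that $c_1(q')$ is the first momentum. Then $s=O(\rho^2)$ at $q'$, and \eqref{normal} gives $c_2(q')=c_1(q')+O(\rho^3)=O(\rho^3)$. The scale factors of the normal forms at $q$ and $q'$ have ratio $1+O(\rho)$. So the outputs form a state with $\rho'^2=\rho^2(1+O(\rho))$, the last factor being smooth. This proves (iii).
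\end{proof}

\subsection{A circuit which closes to high order}
Let $\Gamma_1\supset\Gamma_2\supset\cdots$ be the lower central series of the free group on the letters $B_0,B_1,B_2$. A positive word, that is, a word without inverses, describes a path in $\Z^3$ which starts at $0$ and makes the unit step $\mathbf e_n$ for each letter $B_n$. We call the steps $\mathbf e_1$ and $\mathbf e_2$ \emph{special}. The next lemma is proved in Section \ref{sec-app}.

\begin{lemma}\label{lem-words}
For all $K\geq2$ and $R>0$ there are positive words $\mathsf w^+,\mathsf w^-$, congruent modulo $\Gamma_K$, whose paths together form a simple closed curve on which any two special steps are at distance greater than $R$.
\end{lemma}

Given such words, take a copy of $B_n$ for each step $\mathbf e_n$, and reverse the signs of the nodes along $\mathsf w^-$. At each vertex of the closed curve two blocks meet, each with its inputs or its outputs, and we identify these lines colour by colour. Let $*$ be the line of colour $1$ at the origin. If a step $\mathbf e_n$ has midpoint $m$, we attach to the line $v=\{\xi_i=\xi\}$ of its block the vector
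\[
\Xi_v=m+\frac{\xi}{2k}\mathbf e_n\quad(i=1,2),\qquad\Xi_v=-2m+\frac\xi{2k}\mathbf e_n\quad(i=3).
\]
This is consistent with the identifications. From now on $\xi_v$ denotes the scalar product of $\Xi_v\in\Q^3$ with $(\Delta_0,\Delta_1,\Delta_2)$. A triple of lines of colours $1,2,3$ is \emph{concurrent} if $\xi_{v_1}+\xi_{v_2}+\xi_{v_3}=0$. Nodes are concurrent, but so are many other triples. The following lemma will keep those other triples out of the optimal plans.

\begin{lemma}\label{lem-penalty}
Let $R$ exceed a suitable absolute constant. Then distinct lines of the same colour have distinct $\xi_v$. Moreover there are numbers $\omega_v$, with $\omega_*=0$, such that $\omega_{v_1}+\omega_{v_2}+\omega_{v_3}$ vanishes at every node and is positive at every other concurrent triple.
\end{lemma}

\begin{proof}
By the independence of the $\Delta_n$ we may argue with the vectors $\Xi_v$. Call \emph{special} the inner lines of the copies of $B_1$ and $B_2$. By \eqref{lines}, these are exactly the lines with $\Xi_v\notin\Z^3$. Special lines of the same colour in different blocks are far apart. The other lines of a given colour correspond to distinct vertices, or to distinct steps $\mathbf e_0$, of a simple curve. This proves the first assertion.

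Start with $\omega_v=2|\Xi_v|^2$ for colours $1,2$ and $\omega_v=-|\Xi_v|^2$ for colour $3$. On a concurrent triple the sum is $|\Xi_{v_1}-\Xi_{v_2}|^2$. We make two corrections on the inner lines of each block, depending only on the type of the block.

First, the sum takes the same value at opposite nodes of a block. By Lemma \ref{lem-graph} we can correct $\omega$ so that the sum vanishes at all nodes. For $B_0$ this means subtracting $1$ on its line of colour $3$.

Second, in the coordinates \eqref{lines} for $B_1$ and $B_2$, consider the function equal to $2\xi^2-2k^2$ on the odd lines of colours $1$ and $3$, to $4k^2-4-\xi^2$ on the even lines of colour $2$, and to $0$ on the other lines. It vanishes on the inputs and outputs. Its sum is zero at the nodes $(0,\pm k,\mp k)$. Every other concurrent triple within the block has $\xi_1,\xi_3$ odd and $\xi_1-\xi_3\equiv2$ modulo $4$. There the sum is $(\xi_1-\xi_3)^2-4$, which is zero at nodes and positive otherwise. We add a large multiple of this function, so that the conclusion holds for all triples within one block.

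Both corrections are bounded by an absolute constant. So the conclusion holds whenever $|\Xi_{v_1}-\Xi_{v_2}|$ exceeds an absolute constant $R_0$. Consider any remaining concurrent triple, and take $R>R_0+2$. The points $\Xi_{v_1},\Xi_{v_2},-\Xi_{v_3}/2$ are within $R_0$ of one another, so all special lines of the triple belong to the same block.

If no line is special, then $v_3$ belongs to a copy of $B_0$, and $\Xi_{v_1}-\Xi_{v_2}\equiv\mathbf e_0$ modulo $2\Z^3$. The sum is $|\Xi_{v_1}-\Xi_{v_2}|^2-1$, which is positive unless the triple is one of the two nodes of that copy. It is impossible that exactly one line is special. Suppose that exactly two are. The third cannot have colour $3$, since its $\mathbf e_0$-coordinate would be odd while that of the sum of the other two is even. Thus it has colour $1$ or $2$. Its vector is $m+\xi\mathbf e_n/(2k)$, where $m$, $n$ and $k$ belong to the block and $|\xi|<3k$ by \eqref{lines}. As this vector is integral, $\xi=\pm k$, and the triple lies within the block. The same is true if all three lines are special.
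\end{proof}

Two coordinates of a node determine the third. So two distinct nodes share at most one line, and the graph we have built is a circuit.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm-main}.}
Fix $K\geq4$ and take the circuit just constructed. The implied constants below depend on this circuit and on $\mathsf C$, but not on the small parameter $\rho>0$.

\emph{Step 1: an approximate bouquet.} By Lemma \ref{lem-block}, each block defines a germ of diffeomorphism at the origin of $\R^5$,
\[
\Phi_n(q,\rho,u)=\Big(q',\ \rho',\ u+\sum_{e\in B_n}\sigma_ec(x_e)\Big).
\]
It is the identity on $\{\rho=0\}$, and $\rho'=\rho+O(\rho^2)$. Hence $f\mapsto f\circ\Phi_n-f$ maps $\rho^mC^\infty$ into $\rho^{m+1}C^\infty$ for every $m\geq0$. If two automorphisms differ from the identity by operators raising this filtration by $r$ and $r'$, their commutator differs from the identity by an operator raising it by $r+r'$. Elements of $\Gamma_K$ therefore act as the identity modulo $\rho^K$, and the compositions along $\mathsf w^+$ and $\mathsf w^-$ agree modulo $\rho^K$.

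Starting from a state $(q,\rho)$, place the blocks successively along both words. For the two final lines use the positions produced by $\mathsf w^+$. Each line $v$, of colour $i$, gets a position
\[
q_i+\rho\xi_v+O(\rho^2+\rho|q|),
\]
which is smooth in $(q,\rho)$. Modulo $\rho^KC^\infty$, the sum $\sum_e\sigma_ec(x_e)$ vanishes, every line has the same momentum at its two ends, and the momentum of $*$ is $c_1(q)$.

Take $J$ copies of the circuit and identify their lines $*$. For a line of colour $i$ in the $j$th copy put
\[
\xi_v^j=r_j\xi_v+(0,\theta_j,-\theta_j)_i,
\]
with $r_j>0$ and $\theta_j\in\R$. We choose these parameters outside finitely many hyperplanes, so that distinct lines of one colour have distinct $\xi_v^j$ and every triple with sum zero lies in one copy. This is possible. Indeed, if the sum vanishes identically in the parameters, the lines of colours $2$ and $3$ lie in the same copy. The line of colour $1$ then either lies in that copy or has $\xi_v=0$, in which case it is $*$.

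Define $q^j(t)$ by $q_1=t$, $q_2=t+\theta_j\rho$ and $c_1(q)=-t$. Place the $j$th copy starting from the state $(q^j(t),r_j\rho)$. The line $*$ has position $t$ in every copy. The positions $\bar y_v(t)$ of the other lines satisfy
\begin{equation}\label{positions}
\bar y_v(0)=\rho\xi^j_v+O(\rho^2),\qquad\dot{\bar y}_v(t)=(1,1,-3)_i+O(\rho)\quad\text{for }|t|\leq\rho .
\end{equation}
We take $x_*(t)=t$ and $\varphi_*(x)=-x^2/2$.

\emph{Step 2: closing the circuits.} Consider the $j$th copy. Give each line $v\neq*$ a position $y_v$ and a parameter $a_v$, and let $a_*=0$. With $*$ at the position $x$ at $e_+$ and at the position $X$ at $e_-$, put
\[
\mathcal S(x,X,y,a)=\sum_e\sigma_e\mathsf C(x_e,a_e)-\varphi_*(x)+\varphi_*(X),
\]
where $a_e$ is the triple of parameters of the lines of $e$. By Step 1, $\mathcal S$ and its first derivatives in $(x,X,y)$ are smooth multiples of $\rho^K$ at $(t,t,\bar y(t),0)$. At these points, for $|t|\leq\rho$, we also have
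\begin{equation}\label{Lambda}
\partial_{a_v}\mathcal S=\rho\big(\Lambda_v+O(\rho)\big),\qquad\Lambda_v\neq0 .
\end{equation}
Indeed, the two ends of a line of colour $i$ differ, to first order, by $\rho$ times a non-zero vector annihilated by $dx_i$ and by $dc_i(0)=dx_1+dx_2+dx_3$. By \eqref{unfold}, this vector is not annihilated by the differential of $\partial_{a_i}\mathsf C$.

Let $v_\pm$ and $v_\pm'$ be the lines of colours $2$ and $3$ at $e_\pm$. Call \emph{free} all lines other than $*,v_+,v_-$. Choose numbers $s_v$ for the free lines, and polynomials $\alpha_j,\beta_j$ of degree at most $7$, with all $s_v$ and all coefficients of modulus at most $\rho^K$. Prescribe
\[
x=t,\qquad X=t+\beta_j(t),\qquad y_v=\bar y_v(t)+s_vt\quad\text{for free }v .
\]
Since $c_{12}\neq0$, the equations
\begin{equation}\label{terminal}
\partial_x\mathcal S=\alpha_j'(t),\qquad\partial_X\mathcal S=0
\end{equation}
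determine $y_{v_+}$ and $y_{v_-}$ as smooth functions of $(t,a)$, equal to $\bar y_{v_\pm}(t)+O(\rho^K+|a|)$. We now solve
\begin{equation}\label{ode}
\partial_{a_v}\mathcal S\;\dot a_v+\partial_{y_v}\mathcal S\;\dot y_v=0\quad(v\neq*),\qquad\mathcal S|_{t=0}=\alpha_j(0).
\end{equation}
Substitute $t=\rho\hat t$ and $a=\rho^{K-1}\hat a$. By \eqref{Lambda}, the initial condition divided by $\rho^K$ prescribes a bounded value for $\sum_v\Lambda_v\hat a_v(0)+O(\rho)$. We solve it for one component of $\hat a(0)$ and set the others equal to zero. The differential equations divided by $\rho^{K-1}$ take the form
\[
\big(\operatorname{diag}(\Lambda_v)+O(\rho)\big)\frac{d\hat a}{d\hat t}=f,
\]
where the matrix and $f$ are smooth in $\hat t$, $\hat a$, $\rho$ and $\rho^{-K}(s,\alpha_j,\beta_j)$, up to $\rho=0$. So $\hat a$ exists on an interval $|\hat t|\leq\hat t_0$ independent of $\rho$, with bounded derivatives of all orders, and it depends smoothly on the parameters. The resulting curves $y_v(t)$ still satisfy \eqref{positions}.

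Decrease $\hat t_0$ so that the arcs of the same colour, including that of $*$, are disjoint. Let $\chi$ be a cut-off supported in $(-\hat t_0,\hat t_0)$ and equal to $1$ near $0$. Define $a_i(y_v(t))=\chi(t/\rho)a_v(t)$ on the arcs of colour $i$, and $a_i=0$ elsewhere. Then $a_i\in C_c^\infty(O_i)$ for small $\rho$, and
\begin{equation}\label{small}
\|a_i\|_{C^{K-2}}=O(\rho).
\end{equation}
For the cost $c^a$ and for $t$ near $0$, equations \eqref{terminal} and \eqref{ode} give, along our curves,
\begin{equation}\label{exact}
\partial_yS_j=0,\qquad\partial_XS_j=0,\qquad\partial_xS_j=\alpha_j'(t),\qquad S_j=\alpha_j(t),\qquad X-x=\beta_j(t).
\end{equation}
We shall show that, for $\alpha=\beta=0$ and a suitable $s$, the curves $x_v=y_v$ realize the bouquet. Then, with $\rho$ and $s$ fixed, \eqref{exact} says that varying $(\alpha,\beta)$ gives an adjusting family. Theorem \ref{thm-criterion} and \eqref{small} will finish the proof, since $K$ is arbitrary.

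\emph{Step 3: conditions (R1) and (R2).} Let $\alpha=\beta=0$. For $v\neq*$, define $\varphi_v'$ along $y_v$ to be the common momentum of $v$ at its two ends. Then the gradient of every $W_e$ vanishes on the diagonal. By \eqref{positions}, at $t=0$ the cost $c^a$ is $O(\rho^3)$ on concurrent triples, and it is bounded below by a positive multiple of $\rho^2$ on all other triples. Since $S_j=0$, Lemma \ref{lem-graph} gives values $\varphi_v(y_v(0))=O(\rho^3)$ for which all $W_e(0)$ vanish. Now subtract $\rho^{5/2}\omega_v$ from $\varphi_v$, with $\omega$ as in Lemma \ref{lem-penalty}. The functions $W_e$ do not change, and (R1) holds for small $\rho$.

The matrix $D^2W_e(0)$ annihilates $(1,1,1)$, and its off-diagonal entries are $c^a_{ij}\dot x_{v_i}\dot x_{v_j}$. By \eqref{positions} it equals
\[
\begin{pmatrix}2&1&-3\\1&2&-3\\-3&-3&6\end{pmatrix}+O(\rho).
\]
So it is positive semi-definite of rank two, and (R2) holds. We fix $\rho$ so that all of this is true for every admissible $s$.

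\emph{Step 4: condition (R3).} Let $M$ be the Hessian of $S_j$ at $t=0$ with respect to all the positions $(x,X,y)$, and let $w$ be the velocity of our curve. Then $Mw=0$ and no entry of $w$ vanishes. It suffices to choose $s$ so that $\ker M=\R w$. In that case the adjugate of $M$ is a non-zero multiple of $ww^{\top}$, and the minor obtained by deleting $x$ is not zero.

At $t=0$, the positions, the values $a_v$ and the slopes $a_i'=-\partial_{y_v}\mathcal S/\partial_{a_v}\mathcal S$ do not depend on $s$. Hence the off-diagonal entries of $M$ do not depend on $s$. They equal $\sigma_e+O(\rho)$ for two variables belonging to a node $e$, and zero otherwise. Since $a_1=0$ near $0$, the entries $M_{xx}=2+O(\rho)$ and $M_{XX}=-2+O(\rho)$ do not depend on $s$ either. The velocities of the free lines range over an open set. The rows $x$ and $X$ of $Mw=0$ express $w_{v_\pm}$ as a fixed, non-constant affine function of $w_{v'_\pm}$.

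Let $\widetilde M$ be the Schur complement obtained by eliminating $x$ and $X$. The only off-diagonal entries which change are those of the pairs $\{v_\pm,v'_\pm\}$, and they become $\pm\frac12+O(\rho)$. Let $\mathsf G$ be the connected graph whose vertices are the lines other than $*$, two of them being adjacent when they share a node. The off-diagonal entries of $\widetilde M$ are independent of $s$, and they are non-zero exactly on the edges of $\mathsf G$. The matrix $(w_v\widetilde M_{vv'}w_{v'})$ has zero row sums. By the matrix-tree theorem, its kernel, and therefore that of $M$, is one-dimensional provided that
\begin{equation}\label{trees}
\sum_{\mathsf T}\ \prod_{\{v,v'\}\in\mathsf T}\widetilde M_{vv'}\,w_vw_{v'}\neq0,
\end{equation}
where $\mathsf T$ runs over the spanning trees of $\mathsf G$.

The left side is a polynomial in the free velocities, and we need only show that it is not the zero polynomial. Put $w_v=z^{n_v}$ for the free lines, where the $n_v$ are distinct powers of $2$, and let $z\to\infty$. Then $w_{v_\pm}$ has degree $n_{v_\pm}:=n_{v'_\pm}$. We claim that the edges of $\mathsf G$ have pairwise distinct degrees $n_v+n_{v'}$. The ends of $v_+$ and $v'_+$ other than $e_+$ are two distinct negative nodes, so no line is adjacent to both $v_+$ and $v_+'$. The same holds for $v_-$ and $v'_-$, whose other ends are positive. For the same reason of sign, no edge joins $\{v_+,v_+'\}$ to $\{v_-,v_-'\}$. Since a sum of two powers of $2$ determines its terms, the claim follows. A connected graph with distinct edge weights has a unique spanning tree of maximal weight. So one term in \eqref{trees} has higher degree than all the others, and the polynomial is not zero. This proves (R3) for a suitable $s$, and with it the theorem.\hfill$\square$

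\section{Applications}\label{sec-appl}
We apply Theorem \ref{thm-main} first to arbitrary perturbations of the cost, and then to the quadratic cost, where only the curves carrying the marginals are perturbed.

\subsection{Smooth costs on intervals and circles}
\begin{theorem}\label{thm-costs}
Let each of $X_1,X_2,X_3$ be a compact interval or a circle.
\begin{enumerate}
\item Every smooth cost which is not compatible is a $C^\infty$ limit of stably non-unique costs.
\item In $C^\infty(\mathbf X)$, the set of uniquely minimizing costs and its closure have the same interior, namely the set of compatible costs.
\item If at least one $X_i$ is a circle, the stably non-unique costs form an open and dense subset of $C^\infty(\mathbf X)$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $c$ is not compatible, then $c_{12}c_{13}c_{23}\geq0$ at some point. Adding small multiples of the functions $x_ix_j$, cut off in a chart, we make this product positive there, and hence at an interior point $x^0$. Let $\chi$ be a cut-off equal to $1$ near $x^0$, and put
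\[
\mathsf C(x,a)=c(x)+\chi(x)(a_1x_2+a_2x_3+a_3x_1).
\]
Condition \eqref{unfold} holds because the mixed derivatives do not vanish at $x^0$. Theorem \ref{thm-main} gives the first assertion.

Compatible costs form an open set, and on intervals they are uniquely minimizing (see \cite{Ca} and \cite[Sections 2.2 and 2.3.1]{Pa}). If, say, $X_2$ is a circle, then $c_1(x_1,\cdot,x_3)$ has a critical point, so no cost is compatible. The stably non-unique costs form an open set by definition. The other two assertions now follow from the first.
\end{proof}

\begin{remark}
Outside a nowhere dense set of smooth costs, uniqueness for all absolutely continuous marginals thus forces the optimal plans to be induced by maps. The planar case of the example in \cite[Section 5.1]{AM} is of the exceptional kind. With two marginals on parallel segments and the third on a closed convex curve, the product $c_{12}c_{13}c_{23}$ is non-positive but has zeros.
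\end{remark}

\subsection{The quadratic cost on convex curves}\label{sec-quad}
We now let $N\geq3$ be arbitrary and consider
\begin{equation}\label{quad}
\inf_{\lambda\in\Pi(\mu_1,\ldots,\mu_N)}\int\sum_{i<j}|x_i-x_j|^2\,d\lambda .
\end{equation}
Up to a split function and a positive factor, the cost is $-\frac12|x_1+\cdots+x_N|^2$. A \emph{Wasserstein barycenter} of the $\mu_k$ is a minimizer of $\nu\mapsto\sum_kW_2^2(\nu,\mu_k)$, where $W_2$ is the quadratic Wasserstein distance \cite{AC}. Let $\mathcal K$ be the space of convex bodies in $\R^2$ with smooth, positively curved boundary, equipped with the $C^\infty$ topology of support functions.

\begin{theorem}\label{thm-curves}
Let $N\geq3$. For all $(\Omega_1,\ldots,\Omega_N)$ in an open and dense subset of $\mathcal K^N$, there are probability measures $\mu_k$ on $\partial\Omega_k$, with bounded densities with respect to arc length, for which \eqref{quad} has two solutions with disjoint supports. These measures also have two Wasserstein barycenters with disjoint supports.
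\end{theorem}

We reduce the number of marginals to three by taking a Minkowski sum. Let $\gamma_k(\theta)$ be the point of $\partial\Omega_k$ with outer normal $(\cos\theta,\sin\theta)$. Then $\gamma_k'=r_k(\theta)(-\sin\theta,\cos\theta)$ with $r_k>0$. The curve $\gamma=\gamma_3+\cdots+\gamma_N$ bounds $\Omega=\Omega_3+\cdots+\Omega_N$, and its radius of curvature is $r=r_3+\cdots+r_N$.

\begin{lemma}\label{lem-minkowski}
Let $I_1,I_2$ and $I_3=\cdots=I_N=I$ be compact intervals so short that the set $\gamma_1(I_1)+\cdots+\gamma_N(I_N)$ has diameter less than $\min r$. Let $\lambda$ be an optimal plan for the three-marginal quadratic cost, supported in $\gamma_1(I_1)\times\gamma_2(I_2)\times\gamma(I)$. Then its image under
\[
(x_1,x_2,\gamma(\theta))\mapsto(x_1,x_2,\gamma_3(\theta),\ldots,\gamma_N(\theta))
\]
solves \eqref{quad} for its own marginals.
\end{lemma}

\begin{proof}
Let $\mu_1,\mu_2$ be the first two marginals of $\lambda$. By duality there are continuous functions $f_1,f_2$ such that the Lipschitz function
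\[
f(\theta)=\max\Big\{\tfrac12|x_1+x_2+\gamma(\theta)|^2-f_1(x_1)-f_2(x_2)\ :\ x_i\in\Spt(\mu_i)\Big\},\qquad\theta\in I,
\]
satisfies $f_1+f_2+f=\frac12|x_1+x_2+\gamma|^2$ on $\Spt(\lambda)$. Choose $f_3,\ldots,f_N$ on $I$ with $f_k'=(r_k/r)f'$ and with sum $f$.

Let $x_i\in\Spt(\mu_i)$ for $i=1,2$, let $\theta_3,\ldots,\theta_N\in I$, and put $z=x_1+x_2+\sum_{k\geq3}\gamma_k(\theta_k)$. The function $G=\langle z,\gamma\rangle-f$ is a minimum, over $x_1',x_2'$, of functions whose second derivatives in the arc length $s$ of $\gamma$ are
\[
\langle z-x_1'-x_2'-\gamma,\gamma_{ss}\rangle-1<0 .
\]
So $G$ is concave in arc length. Let $\bar\theta$ maximize it on $I$. The functions $G_k=\langle z,\gamma_k\rangle-f_k$ satisfy $G_k'=(r_k/r)G'$, so they too are maximal at $\bar\theta$. Therefore
\begin{align*}
\tfrac12|z|^2-\sum_{k\geq3}f_k(\theta_k)&=\langle z,x_1+x_2\rangle+\sum_{k\geq3}G_k(\theta_k)-\tfrac12|z|^2\\
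&\leq\langle z,x_1+x_2+\gamma(\bar\theta)\rangle-\tfrac12|z|^2-f(\bar\theta)\\
&\leq\tfrac12|x_1+x_2+\gamma(\bar\theta)|^2-f(\bar\theta)\leq f_1(x_1)+f_2(x_2).
\end{align*}
Equality between the first and last members holds on the support of the image of $\lambda$, which is therefore optimal.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm-curves}.}
Fix $(\Omega_1,\ldots,\Omega_N)\in\mathcal K^N$ and write $g_1=\gamma_1$, $g_2=\gamma_2$, $g_3=\gamma$. Let $x^0$ be the triple of angles $(\pi/6,5\pi/6,\pi/2)$, and let $\mathrm n_1,\mathrm n_2,\mathrm n_3$ be the corresponding unit normals. Put
\[
\mathsf C(\theta,a)=-\tfrac12\Big|\sum_{i=1}^3\big(g_i(\theta_i)+a_i\mathrm n_i\big)\Big|^2,\qquad z=\sum_{i=1}^3g_i(\theta_i).
\]
We have $c_{ij}=-\langle g_i',g_j'\rangle$. At $x^0$ the tangents make the angles $2\pi/3,\pi/3,\pi/3$, so $c_{12}c_{13}c_{23}>0$. To check \eqref{unfold}, take a non-zero vector annihilated by $d\theta_i$ and $dc_i$. Its image under $dz$ is orthogonal to $g_i'$, and it is not zero because the other two tangents are independent. Hence the vector is not annihilated by the differential of $\partial_{a_i}\mathsf C=-\langle\mathrm n_i,z\rangle$.

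Choose intervals around the three angles as in Lemma \ref{lem-minkowski}, and let $O$ be compactly contained in the interior of their product. Theorem \ref{thm-main} gives curves $g_i+a_i\mathrm n_i$, arbitrarily close to the $g_i$, for which the quadratic cost is stably non-unique in $O$. They bound bodies $\Omega_1',\Omega_2',\Omega'\in\mathcal K$. Add the difference of the support functions of $\Omega'$ and $\Omega$ to that of $\Omega_3$. This gives $\Omega_3'\in\mathcal K$, close to $\Omega_3$, with $\Omega_3'+\Omega_4+\cdots+\Omega_N=\Omega'$.

For every tuple near $(\Omega_1',\Omega_2',\Omega_3',\Omega_4,\ldots,\Omega_N)$, the three associated curves have parametrizations $C^{15}$-close to $g_i+a_i\mathrm n_i$. They therefore carry bounded densities with two optimal plans whose supports are disjoint and lie in $O$. Lemma \ref{lem-minkowski} lifts these to two solutions $\lambda^\pm$ of \eqref{quad} with disjoint supports. The two lifts have the same marginals, and the densities are bounded because $\gamma(\theta)\mapsto\gamma_k(\theta)$ is a diffeomorphism. This proves the first assertion.

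Let $B(x)=\frac1N\sum_kx_k$. As in \cite{AC}, the measures $B\#\lambda^\pm$ are barycenters. Indeed, gluing optimal couplings shows that $\sum_kW_2^2(\nu,\mu_k)$ is at least $1/N$ times the value of \eqref{quad}, and $B\#\lambda^\pm$ attain this bound. If $x$ and $x'$ lie in the support of the optimal plan $\frac12(\lambda^++\lambda^-)$, cyclical monotonicity gives
\[
\Big\langle x_k-x_k',\sum_{i\neq k}(x_i-x_i')\Big\rangle\geq0\qquad\text{for every }k .
\]
When $B(x)=B(x')$ this forces $x=x'$. So the two barycenters have disjoint supports.\hfill$\square$

\subsection{Hypersurfaces close to the sphere}
\begin{corollary}\label{cor-spheres}
Let $N\geq3$ and $n\geq2$. There are $N$ positively curved closed hypersurfaces in $\R^n$, arbitrarily $C^\infty$-close to the unit sphere, carrying bounded densities for which neither the solution of \eqref{quad} nor the Wasserstein barycenter is unique.
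\end{corollary}

\begin{proof}
Apply the preceding proof to $N$ unit discs. This settles $n=2$. The perturbations and the marginals are confined to short arcs in the open upper half-plane. For $n\geq3$, rotate the upper halves of the curves about the horizontal axis in $\R\times\R^{n-1}$. Lift $\lambda^\pm$ by sending each point $(s_k,t_k)$ to $(s_k,t_k\omega)$, with one independent, uniformly distributed $\omega\in S^{n-2}$ for all $k$. The two lifts have the same marginals, bounded densities and disjoint supports, and their cost is that of $\lambda^\pm$. The $1$-Lipschitz map $(s,y)\mapsto(s,|y|)$ sends any competitor to a planar competitor of no greater cost. So both lifts are optimal. The argument for barycenters is unchanged.
\end{proof}

\begin{remark}
The marginals in our results depend on the cost, and we do not claim that their densities are continuous or everywhere positive. The method does not decide whether \emph{every} cost with $c_{12}c_{13}c_{23}>0$ at some point fails to be uniquely minimizing. In particular it does not cover exactly round circles. Generic hypersurfaces of dimension at least two are not covered either.
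\end{remark}

\section{Appendix}\label{sec-app}
We collect here the elementary facts used above.

\begin{lemma}\label{lem-graph}
Suppose that numbers $\omega_e$ on the vertices of a finite connected bipartite graph satisfy $\sum_e\sigma_e\omega_e=0$. Then there are numbers $k_v$ on the edges, with $|k_v|\leq\sum_e|\omega_e|$, such that $\omega_e=\sum_{v\ni e}k_v$ for every $e$.
\end{lemma}

\begin{proof}
Put $k_v=0$ outside a spanning tree. For an edge $v$ of the tree, let $k_v$ be the sum of $\sigma_e\omega_e$ over the component of the tree minus $v$ which contains the positive end of $v$.
\end{proof}

\begin{lemma}\label{lem-comp}
Let $F_1,\ldots,F_n$ be generated by functions $\tau_sP+\eta_s$, and put $t_s=\tau_1+\cdots+\tau_{s-1}$. Assume that all $t_s$ lie in $[-1,1]$ and that $\epsilon=\sum_s\|\eta_s\|_{C^{14}([-2,2]^2)}$ is less than a small absolute constant. Then $F_n\circ\cdots\circ F_1$ is generated on $[-\frac12,\frac12]^2$ by $t_{n+1}P+\eta$, where
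\[
\|\eta\|_{C^{14}}=O(\epsilon),\qquad\Big\|\eta-\sum_s\eta_s(x+t_s,P)\Big\|_{C^7}=O(\epsilon^2).
\]
The constants do not depend on $n$.
\end{lemma}

\begin{proof}
Moving all translations to the left of the composition, we may assume that $\tau_s=0$, with $\eta_s$ replaced by $\eta_s(x+t_s,P)$ on $[-1,1]^2$. By \eqref{gen}, if $\zeta$ is small in $C^{14}$, the map it generates is $\mathrm{id}+D$, where on a slightly smaller square in $(x,p)$
\begin{equation}\label{linear}
\|D\|_{C^{13}}=O(\|\zeta\|_{C^{14}}),\qquad\big\|D-(\zeta_P,-\zeta_x,P\zeta_P-\zeta)|_{P=p}\big\|_{C^{12}}=O(\|\zeta\|_{C^{14}}^2).
\end{equation}
Write $F_s=\mathrm{id}+D_s$ and $G_s=F_s\circ\cdots\circ F_1$, so that $G_s-G_{s-1}=D_s\circ G_{s-1}$. As long as $\|G_{s-1}-\mathrm{id}\|_{C^{13}}\leq\frac1{10}$ on $[-\frac34,\frac34]^2$, the chain rule gives
\[
\|D_s\circ G_{s-1}\|_{C^{13}}=O(\|D_s\|_{C^{13}}),\qquad\|D_s\circ G_{s-1}-D_s\|_{C^{12}}=O\big(\|D_s\|_{C^{13}}\|G_{s-1}-\mathrm{id}\|_{C^{13}}\big).
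\]
By induction and summation, $G_n-\mathrm{id}$ is $O(\epsilon)$ in $C^{13}$ and equals $\sum_sD_s+O(\epsilon^2)$ in $C^{12}$. The contact map $G_n$ is generated by $\eta=u-U+P(X-x)$, regarded as a function of $(x,P)$. Its differential is $(p-P)\,dx+(X-x)\,dP$, so $\|\eta\|_{C^{14}}=O(\epsilon)$. Comparing \eqref{linear} for $\eta$ and for the $\eta_s$ gives the second estimate.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem-words}.}
We first construct, by induction on $K$, positive words congruent modulo $\Gamma_K$ whose paths meet only at their two ends. For $K=2$ take $B_0B_1$ and $B_1B_0$. Given such words for $K$, choose positive integers $n_0,n_1,n_2$ such that the linear form $p\mapsto\sum_in_ip_i$ separates the vertices of the two paths. Apply the substitution
\[
B_i\mapsto B_i^{n_i}B_{i+1}^{n_i}B_{i+2}^{n_i},\qquad\text{indices modulo }3 .
\]
The images of the three letters are proportional in the abelianization. Modulo $\Gamma_{K+1}$, a $K$-fold commutator is multilinear in the abelianized entries and alternating in the first two. So the substitution maps $\Gamma_K$ into $\Gamma_{K+1}$, and the new words are congruent modulo $\Gamma_{K+1}$.

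An old vertex $p$ is sent to the point $(\sum_in_ip_i)(1,1,1)$ of the diagonal. Modulo the diagonal, the image of $B_i$ traces the triangle with vertices $0$, $n_i\mathbf e_i$ and $n_i(\mathbf e_i+\mathbf e_{i+1})$. These three triangles meet only at $0$. Hence a new vertex on the diagonal determines an old vertex, and a new vertex off the diagonal determines an old step. The new paths therefore meet only at their ends. This completes the induction.

To separate the special steps, take a large even integer $L$ and substitute once more:
\[
B_0\mapsto B_0^{L^3},\qquad B_1\mapsto B_0^LB_1,\qquad B_2\mapsto B_0^{L^2-L/2}B_2B_0^{L/2}.
\]
The congruence is preserved. An old vertex $p$ is sent to $(L^3p_0+Lp_1+L^2p_2,\,p_1,\,p_2)$. Distinct points of this form are at distance at least $L$, and at least $L^3$ if they lie on one line parallel to $\mathbf e_0$. Each step $\mathbf e_1$ ends at such a point, and each step $\mathbf e_2$ ends at such a point minus $\frac L2\mathbf e_0$. So the special steps are at mutual distance at least $L/2$.

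Every new vertex differs from the image of an old vertex of the same path by $t\mathbf e_0$ with $|t|\leq L^3/2$. Equality occurs only at the midpoint of the image of an old step $\mathbf e_0$, and the old paths have no common step. So a vertex common to both new paths is associated with a common old vertex, that is, with one of the two ends. It then lies on a common initial or final segment parallel to $\mathbf e_0$. Deleting the common prefix and the common suffix of the two words preserves the congruence and gives the required simple closed curve.\hfill$\square$

\end{document}
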